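# Projection Algorithms with Preassigned Coefficients Solve All Lipschitz Variational Inequalities Exactly on Compact Indecomposable Sets

Claude

*Autonomous unpublished manuscript*

We determine the closed convex sets $K$ in a real Hilbert space on which one multistage projection algorithm solves every Lipschitz variational inequality, with no monotonicity assumed. The scalar coefficients and anchor vectors of the algorithm depend only on $K$, and its outer iterates must converge to a solution. Such an algorithm exists if and only if $K$ is compact and is not an orthogonal product. If $K$ is such a polytope, one finite list of stages, repeated from a prescribed start, suffices. On every compact convex set, one algorithm solves all Lipschitz problems that have a unique solution.

## 1. INTRODUCTION

Projection algorithms for variational inequalities combine earlier points and operator values with scalar coefficients and project the result onto the constraint set $K$. Their convergence is normally derived from some form of monotonicity. Yao [17] and Verma [16] used relaxed Lipschitz and relaxed monotone operators, and Ishikawa [8] and Korpelevich [9] reached the monotone borderline by inserting an inner stage in each step.

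Corollary 3.3 of [16] goes further. It asserts that $x_{n+1}=P_K[(1-t)x_n+tSx_n]$ converges, for small $t>0$, for every Lipschitz operator $S$. This is false. If $K$ is the unit disc and $S=I+J$, where $J$ is a quarter turn, the iteration rotates the unit circle for every $t>0$. We ask whether the assertion becomes true when more stages and more memory are allowed, with all coefficients still chosen before the operator is known.

For self-maps of an interval there are positive results of Mann [11], Franks and Marzec [5], Hillam [7], and Borwein and Borwein [2]. In general normed spaces, Bravo, Cominetti, and Lee [3] give tight residual bounds for Mann and Halpern iterations of Lipschitz maps. Scarf's method [12] finds approximate fixed points in any finite dimension, but it branches on the values it observes.

We show that the answer depends on the geometry of $K$. One algorithm has outer iterates converging to a solution for all Lipschitz operators exactly when $K$ is compact and is not an orthogonal product (Theorem 3.1). So there is such an algorithm on a simplex or a slanted parallelogram, and none on a rectangle. On polytopes that are not products it can be periodic, with finite memory and a prescribed start (Theorem 3.2). On compact products the obstruction disappears if the solution is unique (Theorem 3.3). From dimension two on, no algorithm works for all continuous operators (Theorem 3.4). The positive results concern existence: the algorithms carry out an exhaustive search, and no efficiency is claimed.

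The main step identifies the operator algebra generated by the derivatives of $P_K$. After it we use ideas from the approximation theorem for neural networks [4] and from the simulation of machines by such networks [14]. The obstruction on products is related to the uncoupled dynamics of Hart and Mas-Colell [6]. Their argument concerns local stability at a unique equilibrium, whereas ours permits unlimited memory and uses nonuniqueness.

## 2. PRELIMINARIES

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P=P_K$ is the metric projection. Suppose that $f\colon H\to H$ is strongly monotone and Lipschitz, and that $S,T\colon H\to H$ are Lipschitz. The generalized variational inequality (GVI) of [16] asks for $x$ with $f(x)\in K$ and

$$\langle f(x)-(Sx-Tx),\,v-f(x)\rangle\ge0\qquad\text{for all }v\in K.\tag{1}$$

The operators in [16] are formally multivalued, but the Lipschitz condition imposed there, applied at two equal points, makes them single-valued.

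DEFINITION 2.1. The set $K$ is *decomposable*, or an orthogonal product, if a translate of it equals $K_1+K_2$, where $K_1$ and $K_2$ lie in orthogonal subspaces and each has more than one point.

DEFINITION 2.2. A *network* is a map $H^m\to H$ obtained from constants and the $m$ arguments by finitely many linear combinations with scalar coefficients and applications of $P$. A continuous map $H^m\to H$ is *approximable* if on each compact set it is a uniform limit of networks.

Networks are Lipschitz. Hence approximable maps are closed under composition, as well as under linear combinations and uniform convergence on compact sets.

Besides the theorems of Schauder and Stone–Weierstrass, we use three known facts.

(A) A noncompact closed convex subset of a Banach space has a Lipschitz self-map without fixed points [10].

(B) A Lipschitz self-map of a separable Hilbert space is Gâteaux differentiable outside a Borel set that is null for every nondegenerate Gaussian measure [1, Chap. 6].

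(C) Every operator in the bicommutant of a unital $*$-algebra of operators on a complex Hilbert space is the strong limit of a bounded net from that algebra. A nonzero abelian von Neumann algebra on a separable space with no minimal projections is isomorphic to $L^\infty(0,1)$. In particular, it contains projections converging weakly to half its identity [15, Chaps. II, III].

We apply (C) to real spaces by complexifying and taking real parts.

## 3. GENERALIZED VARIATIONAL INEQUALITIES

We first rewrite (1) as an equation and describe what networks can compute. The algorithm and the main results come next, and their proofs close the section.

LEMMA 3.1. *The map $G=(S-T)\circ f^{-1}$ is well defined and Lipschitz, and $x$ solves (1) if and only if $y=f(x)$ satisfies*

$$y=PG(y).\tag{2}$$

*Every Lipschitz map $G\colon K\to H$ arises in this way by restriction.*

*Proof.* A strongly monotone Lipschitz map is a bijection with Lipschitz inverse [18, Theorem 25.B]. Inequality (1) is the variational characterization of the projection in (2). For the last assertion take $f=I$, $T=0$, and $S=G\circ P$. ∎

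LEMMA 3.2. *Suppose that $K$ is compact, contains $0$, and spans a dense subspace of $H\neq\{0\}$. Let $\mathcal D$ be the set of all Gâteaux derivatives of $P$, and let $\mathcal A$ be the unital algebra that it generates. There is a finite or countable orthogonal decomposition $H=\bigoplus H_i$, with projections $Q_i$, such that:*

(a) *every finite sum of points from distinct sets $K_i=Q_iK$ belongs to $K$;*

(b) *every bounded operator $A=Q_iAQ_i$ is the strong limit of a bounded net in $\mathcal A$;*

(c) *if $K$ is indecomposable, there is just one summand.*

*Proof.* The space $H$ is separable. The members of $\mathcal D$ are self-adjoint, because $P$ is a Lipschitz gradient. We first note that

$$\langle Av,h\rangle=0\ \text{ for all }A\in\mathcal D\quad\Longrightarrow\quad\langle P(x+v)-Px,h\rangle=0\ \text{ for all }x\in H.\tag{3}$$

Indeed, by (B) and Fubini's theorem there is a dense set of $x$ for which $P$ is differentiable at $x+tv$ for almost every $t$. For these $x$, integrate over $0\le t\le1$. The other $x$ follow by continuity.

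Let $\mathcal C$ be the commutant of $\mathcal D$, and let $B\in\mathcal C$ be skew-adjoint. Then $BA$ is skew-adjoint for $A\in\mathcal D$, so $\langle Av,Bv\rangle=0$. By (3),

$$\langle Px'-Px,\,B(x'-x)\rangle=0\qquad\text{for all }x,x'\in H.$$

Taking $x=0$ and $x'=tv$, with $t>0$, gives $\langle P(tv),Bv\rangle=0$. Taking $x\in K$ and $x'=tv$ then gives

$$t\langle x,Bv\rangle=-\langle P(tv),Bx\rangle .$$

The right side is bounded in $t$. Thus $Bv\perp K$, and $B=0$. Since $\mathcal C$ is closed under adjoints, all its members are self-adjoint, and so it is commutative.

Let $Q\in\mathcal C$ be a projection. By (3), with $v\in\ker Q$ and $h\in\operatorname{ran}Q$, the vector $QPx$ depends only on $Qx$. The same is true for $I-Q$. If $y,y'\in K$, it follows that $P$ fixes $Qy+(I-Q)y'$. Therefore

$$K=QK+(I-Q)K,\qquad QK\subset K.\tag{4}$$

Let the $Q_i$ be the minimal projections of $\mathcal C$, and put $Q_0=I-\sum Q_i$. If $Q_0\ne0$, then (C) gives projections $R_n\in\mathcal C$ converging weakly to $Q_0/2$. For $y\in K$ the points $R_ny$ lie in the compact set $K$, so they converge in norm. Hence

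$$\tfrac14\|Q_0y\|^2=\lim\|R_ny\|^2=\lim\langle R_ny,y\rangle=\tfrac12\|Q_0y\|^2 .$$

This forces $Q_0K=\{0\}$, a contradiction. Thus $\sum Q_i=I$.

Assertions (a) and (c) follow from (4). Each member of $\mathcal C$ acts as a scalar on each $H_i$. An operator $A=Q_iAQ_i$ therefore commutes with $\mathcal C$, and (C) gives (b). ∎

LEMMA 3.3. *In the setting of Lemma 3.2, let $\Phi\colon H_i^m\to H_i$ be continuous. Then $(v_1,\dots,v_m)\mapsto\Phi(Q_iv_1,\dots,Q_iv_m)$ is approximable.*

*Proof.* If $A$ is the derivative of $P$ at $c$, the networks

$$v\mapsto\lambda^{-1}[P(c+\lambda v)-Pc]\tag{5}$$

are nonexpansive and converge pointwise to $A$ as $\lambda\downarrow 0$. The convergence is therefore uniform on compact sets, and all members of $\mathcal A$ are approximable. By Lemma 3.2(b), so are the maps $v\mapsto\langle v,h\rangle e$ with $h,e\in H_i$.

Fix a nonzero $e\in K_i$. Let $\mathcal F$ be the space of continuous functions $\varphi\colon H^m\to\mathbb R$ for which $\varphi e$ is approximable. It contains the constants and the functions $\langle v_j,h\rangle$ with $h\in H_i$. It is closed under composition with

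$$\sigma(s)=\langle P(se),e\rangle .$$

This function is continuous, bounded, nondecreasing, and nonconstant. Linear combinations of constants and functions $\sigma(\lambda s+\mu)$ thus approximate $s^2$ uniformly on bounded intervals [4]. Consequently $\mathcal F$ is closed under squaring and is an algebra.

By the Stone–Weierstrass theorem, $\mathcal F$ contains every continuous real function of $Q_iv_1,\dots,Q_iv_m$. A map of rank one replaces $e$ by any other vector of $H_i$. Finally, on a compact set $\Phi$ is a uniform limit of continuous maps with finite-dimensional range in $H_i$. ∎

Equation (2) suggests the following class of methods.

ALGORITHM 3.1. Fix vectors $c_n\in H$, real numbers $a_{nk},b_{nk}$, and indices $n_1<n_2<\cdots$, all independent of $G$. For $n=0,1,2,\dots$ put

$$y_n=P\Big[c_n+\sum_{k<n}\big(a_{nk}y_k+b_{nk}G(y_k)\big)\Big].\tag{6}$$

The points $y_{n_j}$ are the *outer iterates*, and the others are inner stages. The algorithm *solves* $G$ if its outer iterates converge in norm to a solution of (2). It is *periodic* if there are $q$ and $N$ such that $y_0,\dots,y_{q-1}$ are prescribed points, $n_{j+1}-n_j=N$, and, for $n\ge q$, the data $c_n,a_{n,n-i},b_{n,n-i}$ have period $N$ in $n$, with $a_{n,n-i}=b_{n,n-i}=0$ for $i>q$.

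From now on, "algorithm" means an instance of (6). The class contains the methods of [8, 9, 11, 16, 17], Halpern's method, and averages of their iterates.

THEOREM 3.1. *There is an algorithm that solves every Lipschitz map $G\colon K\to H$ if and only if $K$ is compact and indecomposable.*

*Moreover, let $K$ be compact and decomposable, and let $\varepsilon>0$. Then every algorithm fails to solve some $G\colon K\to K$ which is the restriction of a $C^\infty$ map and for which $G-I$ is $\varepsilon$-Lipschitz.*

THEOREM 3.2. *If $K$ is an indecomposable polytope, there is a periodic algorithm that solves every Lipschitz map $G\colon K\to H$.*

THEOREM 3.3. *If $K$ is compact, there is an algorithm that solves every Lipschitz map $G\colon K\to H$ for which (2) has exactly one solution.*

THEOREM 3.4. *If $K$ is not contained in a line, no algorithm solves every continuous map $G\colon K\to K$.*

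Lemma 3.1 translates the positive results as follows.

COROLLARY 3.1. *Let $K$ be compact and indecomposable. There are coefficients, depending only on $K$, such that the outer iterates of*

$$f(x_n)=P\Big[c_n+\sum_{k<n}\big(a_{nk}f(x_k)+b_{nk}(Sx_k-Tx_k)\big)\Big]$$

*converge to a solution of (1) for all strongly monotone Lipschitz $f$ and all Lipschitz $S$ and $T$. For an arbitrary compact $K$, the same holds for those problems (1) that have a unique solution.*

COROLLARY 3.2. *One algorithm solves all Lipschitz problems on a given finite-dimensional ball. A periodic one does so on a given simplex or nonrectangular parallelogram. No algorithm does so on a cube of dimension at least two, or on a product of two or more simplices of positive dimension.*

Indeed, a compact decomposable set of finite dimension has a segment in its relative boundary, and has four extreme points that form a rectangle.

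The proofs use two conventions. First, let $p\in K$ and let $\Pi$ project onto the closed span of $K-p$. Then $P(p+u)=p+P_{K-p}(\Pi u)$, and a translation changes only the $c_n$ in (6). In the positive results we may thus assume the setting of Lemma 3.2, the case of a single point being trivial.

Second, an *expression* is a map $G\mapsto u(G)\in H$ built from constants by finitely many linear combinations and operations $u\mapsto Pu$ and $u\mapsto G(Pu)$. Each iterate in (6) is an expression, and so is a network applied to expressions. Given expressions $u_1,u_2,\dots$, listing their projections in order of evaluation produces an algorithm with outer iterates $Pu_j(G)$. By induction on the length of an expression $u$,

$$u(G_j)\to u(G)\quad\text{if }G_j\to G\text{ uniformly and }G\text{ is continuous.}\tag{7}$$

*Proof of Theorem 3.1. Sufficiency.* Let $K$ be compact and indecomposable. Choose a continuous surjection $\gamma\colon[0,1]\to K$, by mapping the Cantor set onto $K$ and extending affinely over the gaps. Choose finite sets $D_n\subset[0,1]$ such that each $t\in[0,1]$ has some $t'\in D_n$ with

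$$|t-t'|+\|\gamma(t)-\gamma(t')\|\le n^{-2}.$$

For a Lipschitz map $G$, put $r(y)=\|y-PG(y)\|$. By Schauder's theorem $r\circ\gamma$ has a zero. Let $t^*$ be its least zero, and set

$$\tau_n=\min\Big\{1,\ \min_{t\in D_n}\big[t+n\,r(\gamma(t))\big]\Big\}.\tag{8}$$

Since $r$ is Lipschitz, $\tau_n\le t^*+O(1/n)$. For $0<\eta\le t^*$, the function $r\circ\gamma$ has a positive minimum on $[0,t^*-\eta]$, so $\tau_n\ge t^*-\eta$ for large $n$. Thus $\gamma(\tau_n)$ tends to the solution $\gamma(t^*)$.

Now $\gamma(\tau_n)$ is a fixed continuous function of the finitely many expressions $PG(\gamma(t))$, $t\in D_n$, whose values lie in $K$. By Lemmas 3.2(c) and 3.3, a network approximates this function within $1/n$ on the compact set $K^{D_n}$. We obtain expressions $u_n$ with $Pu_n(G)\to\gamma(t^*)$ for every Lipschitz $G$.

*Necessity.* Compactness is necessary by (A). It remains to prove the second assertion. Let $K=K_1+K_2$ be compact and decomposable, and write its points as $(a,b)$. The projection acts separately on the two components. So if the first component of $G(a,b)$ depends only on $a$, the first components of the iterates do not depend on the second component of $G$.

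Choose a continuous affine function $\ell$ with $\ell(K_1)=[0,1]$, points $p_0,p_1\in K_1$ with $\ell(p_i)=i$, and distinct points $q_0,q_1\in K_2$. For nonnegative smooth functions $\alpha_0,\alpha_1,\beta_0,\beta_1$ on $\mathbb R$ with all derivatives bounded, put

$$G(a,b)=\Big(a+\sum_{i=0}^1\alpha_i(\ell a)(p_i-a),\ \ b+\sum_{i=0}^1\beta_i(\ell a)(q_i-b)\Big).\tag{9}$$

There is $\delta_0>0$ such that $G(K)\subset K$ and $G-I$ is $\varepsilon$-Lipschitz on $K$ whenever the four functions have $C^1$ norm at most $\delta_0$. Suppose that one algorithm solves all these maps.

We construct nested nondegenerate closed intervals $I_k\subset(0,1)$ and increase the four functions step by step. At the start of step $k$, we require that $\alpha_1$ be positive exactly to the left of $I_k$, that $\alpha_0$ be positive exactly to its right, and that $\beta_0=\beta_1=0$ on $I_k$. Start with any such data of $C^1$ norm at most $\delta_0/2$.

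At step $k$, the outer iterates converge to a fixed point. Its first component $a^*$ satisfies $\ell a^*\in I_k$, as one sees by applying $\ell$ to (9). Choose $I_{k+1}\subset I_k$ with $\ell a^*\notin I_{k+1}$. Let $i\in\{0,1\}$ have the parity of $k$. Add to $\beta_i$ a small nonnegative function that is positive at $\ell a^*$ and vanishes on $I_{k+1}$.

The first components of the iterates are unchanged. The only fixed point with first component $a^*$ is now $(a^*,q_i)$. Hence at some outer index $N_k$, larger than those chosen before, the second component is at distance less than $\|q_1-q_0\|/3$ from $q_i$. By (7), this remains true if the four functions change uniformly by at most some $\delta_k>0$. Complete the step by adding small nonnegative functions to $\alpha_0$ and $\alpha_1$ so that the requirement holds for $I_{k+1}$.

Take every addition in step $k$ to have $C^k$ norm less than $2^{-k-2}$ times the least $\delta_j$ already chosen. The limit functions are smooth and define an allowed map (9). For this map the second components at the indices $N_k$ lie alternately near $q_1$ and near $q_0$. They do not converge, a contradiction. ∎

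*Proof of Theorem 3.2.* After a translation and a dilation, we may assume that $H=\mathbb R^d$, $0\in\operatorname{int}K$, and $K\subset[-1,1]^d$.

*Step 1: exact networks.* The map $P$ is piecewise affine, so it is affine near every point of differentiability. Therefore (5) equals $A$ on any given bounded set when $\lambda$ is small. By Lemma 3.2, $\mathcal A$ is the full matrix algebra. Thus every linear map agrees with a network on any given bounded set.

Let $c$ lie in the relative interior of a facet with outer unit normal $\nu$. For bounded $s$ and small $\lambda>0$,

$$\lambda^{-1}[P(c+\lambda s\nu)-c]=\min(s,0)\,\nu .$$

Call a map *elementary* if its coordinates are built from affine functions, maxima, and minima. Representing scalars as multiples of $\nu$, we conclude that every elementary map $H^m\to H$ agrees with a network on any given bounded set.

*Step 2: programs.* Put $g=P\circ G$. Consider a finite program with finitely many real registers and finitely many counters taking nonnegative integer values. Each line does one of the following:

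- increments or decrements a counter;
- branches according as a counter is zero or not;
- applies an elementary map to the real registers, to $y$, and to $g(y)$, and stores the result in the real registers.

Here $y$ is the projection onto $K$ of a designated group of $d$ registers. Assume that the registers stay in a bounded set independent of $G$.

One step of such a program is a single elementary map. To see this, store a counter of value $k$ as $\kappa=2^{-k}$. Increment, decrement, and zero test become

$$\kappa/2,\qquad\min(1,2\kappa),\qquad z=\max(0,2\kappa-1).$$

Store the current line by indicators $s_l\in\{0,1\}$, exactly one of which is $1$. If line $l$ gives a register the value $F_l$, and $B$ bounds all registers, its new value is

$$\sum_l\max\big(-Bs_l,\ \min(Bs_l,F_l)\big).$$

The new indicators are sums of terms $s_l$, $\min(s_l,z)$, and $\min(s_l,1-z)$.

Split the whole state into vectors of $\mathbb R^d$ and multiply them by a fixed small constant, so that they lie in $K$. They can then be stored as stages of (6). By Step 1, a fixed finite list of stages computes $y$, $g(y)$, the next state, and the projection of $d$ output registers. Repeating this list from the initial state gives a periodic algorithm whose outer iterates are the projected outputs.

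*Step 3: the search.* We use a form of Schoenberg's curve [13]. Let $\theta(t)$ equal $3t$, $2-3t$, and $3t-2$ on the three thirds of $[0,1]$, and let $\chi(t)=\max(-1,\min(1,6t-3))$. Both functions are elementary. With powers of $\theta$ denoting iterates, put

$$\Gamma^m_j(t)=\sum_{k=0}^{m-1}2^{-k-1}\chi\big(\theta^{kd+j}(t)\big),\qquad 0\le j<d.$$

In the maximum norm, $\Gamma^m$ is $6\cdot3^{md}$-Lipschitz and lies within $2^{-m}$ of a continuous limit $\Gamma$. On the Cantor set, $\theta$ shifts the ternary digits and $\chi$ reads the first digit as a sign. So $\Gamma$ maps onto $[-1,1]^d$, and $\gamma=P\circ\Gamma$ maps onto $K$.

The program runs through rounds $n=1,2,\dots$. In round $n$, put $m=2n$, $M=2md+2n$, and $\tau=1$. For $t=0,2^{-M},2\cdot2^{-M},\dots,1$, compute $y=P\Gamma^m(t)$ and

$$\rho=\min\{1,\ 2^n\|y-g(y)\|_\infty\},$$

and replace $\tau$ by $\min(\tau,t+\rho)$. At the end of the round, compute $\Gamma^m(\tau)$ and copy it to the output registers in one line.

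This is a program of the kind in Step 2. Its loop lengths are independent of $G$ and are computed by counters. Negative powers of $2$ are applied by repeated halving, and $\rho$ is obtained by applying $s\mapsto\min(1,2s)$ $n$ times. All real registers remain bounded.

Let $t^*$ be the least $t$ for which $\gamma(t)$ solves (2). The grid point $t$ nearest to $t^*$ satisfies $\|\Gamma^m(t)-\Gamma(t^*)\|_\infty\le7\cdot4^{-n}$, so $\rho=O(2^{-n})$ there. For $0<\eta\le t^*$ and large $n$, we have $\rho=1$ at every grid point in $[0,t^*-\eta]$. The final values of $\tau$ therefore tend to $t^*$, and the projected outputs tend to $\gamma(t^*)$. ∎

*Proof of Theorem 3.3.* We use only the values of $g=P\circ G$, whose fixed points are the solutions of (2). For $L=1,2,\dots$, let $\mathcal S_L$ be the set of $L$-Lipschitz self-maps of $K$. It is compact in the uniform norm.

Enumerate as $u_1,u_2,\dots$ the expressions in $g$ that have rational coefficients and constants in a fixed countable dense subset of $H$. With the decomposition of Lemma 3.2, put

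$$\Delta_i(g)=\big(Q_iu_k(g)\big)_{k\ge1}\in H_i^{\mathbb N}.$$

Give $H_i^{\mathbb N}$ a metric for the product topology. By (7), $\Delta_i$ is continuous.

We claim that $\Delta_i(g)$ determines $Q_i\operatorname{Fix}g$. Suppose that $\Delta_i(g)=\Delta_i(g')$, and let $R$ be the closure of $\{(u_k(g),u_k(g')):k\ge1\}$ in $H\times H$. This is a linear subspace that contains the diagonal and is invariant under $(v,v')\mapsto(gPv,g'Pv')$. Moreover, $Q_iv=Q_iv'$ on $R$.

If $y'\in\operatorname{Fix}g'$, the set $\{y\in K:(y,y')\in R\}$ contains $y'$, is compact and convex, and is mapped into itself by $g$. It therefore contains a fixed point $y$ of $g$, and $Q_iy=Q_iy'$. The claim follows by symmetry.

Fix $i$. We may now write $Z(\Delta_i(g))=Q_i\operatorname{Fix}g$. Put $D_L=\Delta_i(\mathcal S_L)$. The graph of $Z$ over $D_L$ is compact, being a continuous image of $\{(g,y):g\in\mathcal S_L,\ gy=y\}$.

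Cover $D_L$ by finitely many open balls of radius $1/n$ with centers $\xi_j\in D_L$. Choose $z_j\in Z(\xi_j)$ and a subordinate partition of unity $(\pi_j)$, and set $\varphi_{L,n}=\sum_j\pi_jz_j$. This is a continuous map of $D_L$ into $K_i$. Compactness of the graph gives

$$\varphi_{L,n}(\xi)\to z\qquad\text{whenever }\xi\in D_L\text{ and }Z(\xi)=\{z\}.\tag{10}$$

For fixed $n$, the compact sets

$$E_{1,n}=D_1,\qquad E_{L,n}=\{\xi\in D_L:\operatorname{dist}(\xi,D_{L-1})\ge1/n\}\quad(2\le L\le n)$$

are pairwise disjoint. Hence the map that equals $\varphi_{L,n}$ on $E_{L,n}$ is continuous on their union. It can be approximated there within $1/n$ by a continuous map $\Phi_{i,n}\colon H_i^{\mathbb N}\to K_i$ that depends on finitely many coordinates. To obtain it, approximate by a map with finite-dimensional range, apply the Stone–Weierstrass theorem, and project onto $K_i$.

Each $u_k(\mathcal S_n)$ is compact. Lemma 3.3 therefore provides an expression $v_n$ with

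$$\Big\|v_n(g)-\sum_{i\le n}\Phi_{i,n}(\Delta_i(g))\Big\|\le\frac1n\qquad\text{for all }g\in\mathcal S_n .$$

Let $g$ be Lipschitz with unique fixed point $y^*$. For each $i$, take the least $L$ with $\Delta_i(g)\in D_L$. Then $\Delta_i(g)\in E_{L,n}$ for large $n$, and (10) gives $\Phi_{i,n}(\Delta_i(g))\to Q_iy^*$. By Lemma 3.2(a),

$$\sum_i\max_{z\in K_i}\|z\|^2<\infty .$$

Dominated convergence now gives $v_n(g)\to y^*$, and so $Pv_n(g)\to y^*$. ∎

*Proof of Theorem 3.4.* The set $K$ contains a closed two-dimensional disc $D$, which we identify with the unit disc. We use maps $G=g\circ P_D$ with $g\colon D\to D$, and call $P_Dy_n$ the $n$th *probe*. Suppose that one algorithm solves all such continuous maps.

Let $\Omega$ be the open disc of radius $1/2$. Consider maps

$$g(x)=x-\lambda(x)h(x),\tag{11}$$

where $\lambda\colon D\to(0,\tfrac12]$ is continuous and $h$ is a homeomorphism of $D$ equal to the identity outside $\Omega$. Such a $g$ maps $D$ into itself, and its only fixed point is $h^{-1}(0)\in\Omega$.

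At the start of step $k$ we have a map $g_k$ of the form (11) with fixed point $z_k$, a point $w_k\in\Omega$, and an index $N_{k-1}$. We require that no probe of index at most $N_{k-1}$ equal $z_k$, and that

$$\|z_k-w_k\|>\tfrac12,\qquad\lambda_k<2^{-k}\ \text{ on }[z_k,w_k].\tag{12}$$

To begin, take $N_0=-1$, $\lambda_1=1/4$, and $z_1=-w_1=(2/5,0)$.

Choose an outer index $N_k>N_{k-1}$ such that

$$\|y_{N_k}-z_k\|<\tfrac18.\tag{13}$$

Go through the probes up to index $N_k$ in order. Whenever one equals the current fixed point, precompose $h_k$ with a homeomorphism that moves this point and is supported in a tiny disc in $\Omega$ containing no earlier probe. This leaves the iterates up to that index unchanged. By (7), the discs can be taken so small that (12) and (13) persist and $g_k$ changes by less than $2^{-k}$ in total. We keep the same notation. Now no probe of index at most $N_k$ equals $z_k$.

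Move $w_k$ slightly, preserving (12), so that $[z_k,w_k]$ misses all these probes. Choose a convex neighborhood $U$ of the segment whose closure misses them and lies in $\Omega\cap\{\lambda_k<2^{-k}\}$. Precompose $h_k$ with a homeomorphism supported in $U$ that takes $w_k$ to $z_k$. Decrease $\lambda_k$ inside $U$, keeping it positive and continuous, so that it is less than $2^{-k-1}$ on the segment.

This defines $g_{k+1}$, with $z_{k+1}=w_k$ and $w_{k+1}=z_k$. It differs from $g_k$ by at most $2^{-k}$ and agrees with $g_k$ at all probes of index at most $N_k$.

The maps $g_k$ converge uniformly to a continuous self-map $g$ of $D$. The iterates for $g$ satisfy (13) for every $k$, while $\|z_{k+1}-z_k\|>1/2$. Hence $\|y_{N_{k+1}}-y_{N_k}\|>1/4$ for every $k$, and the algorithm does not solve $g\circ P_D$. ∎
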